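\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Diffusion from $k$ Landmarks on Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressive embedding places a few landmarks and positions all other data points by convex combinations read off a similarity graph. We determine what this step can achieve. Let $0=\lambda_0\leq\lambda_1\leq\dots$ be the Laplacian eigenvalues of any weighted graph with $N$ nodes. We show that one can draw exactly $k$ landmarks and assign one to each node so that, for every node, the law of its landmark is dominated by $1+\epsilon$ times the law of a random walk started there and stopped at an exponential time of mean $O_\epsilon(\log N/\lambda_k)$. This bounds the error at every node, for embeddings in any space. It also extends to all eigenvalues the classical bound on the mixing time by the spectral gap, which is the case $k=1$. For Euclidean embeddings, the same landmarks give a total squared error of $O(\log(2k)/\lambda_k)$ times the Dirichlet energy. Both logarithms are necessary. No eigengap, cluster structure or manifold model is assumed.
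\end{abstract}

\section{Introduction}

A common way to embed a large dataset is to embed a small sketch and to interpolate. Paratte, Perraudin and Vandergheynst~\cite{ppv} proposed to do both the sampling and the interpolation on a similarity graph. They sample nodes according to the energy of a localized filter, and obtain their best pictures with Convex Hull Diffusion, which places each point at a convex combination of the landmarks. They observe that about $\log N$ samples per class are enough. Their theorems, however, concern the energy that the samples capture, and do not bound the error after diffusion.

Sampling theory on graphs offers such bounds for least squares reconstruction. Signals spanned by the first $k$ eigenvectors are recovered from $O(k\log k)$ independent samples~\cite{puy}, or from $k$ determinantal samples~\cite{tab}. For general signals, $O(k)$ samples come within a constant factor of the best bandlimited approximation~\cite{chenprice}, and $k$ determinantal samples come within a factor $k+1$~\cite{dw}. These methods use signed weights, so they leave the convex hull of the sketch and make no sense for data in a general metric space. Their bounds are also sums over the graph. Recent work on determinantal sampling with graph kernels~\cite{tgg,gtg} bounds the variance of linear estimators, which is a different question.

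Two earlier results do respect positivity. The first comes from Wilson's algorithm~\cite{wilson}. It produces a random forest in which the root of each node is distributed as the end of a random walk from that node~\cite{ag,pabt}. This is the ideal guarantee, but all frequencies contribute to the number of roots. On a graph of bounded degree, walks of duration $t\geq1$ require $\Omega(N/t)$ roots, even if the graph consists of two perfect clusters. The second is a lemma of Kwok et al.~\cite{kllot}, which approximates a given scalar signal by a function with $O(k)$ values, with squared error of the order of its energy divided by the $k$-th eigenvalue. It reads the whole signal and uses the order of the real line.

In this work we show that the guarantee of Wilson's forest survives when all high frequencies are discarded. One landmark for each eigenvalue below $O(\log N/t)$ is enough to imitate walks of duration $t$ from all nodes.

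\paragraph{Contributions}
We prove the following for every weighted graph:
\begin{itemize}
\item a comparison between determinantal samples and random walks, which yields a convex hull diffusion from exactly $k$ landmarks with a guarantee at every node (Theorems~\ref{th:hit} and~\ref{th:dom}, the main result);
\item a bound for Euclidean embeddings that does not depend on $N$ (Theorem~\ref{th:euclid});
\item an explicit and fast diffusion from $O(k\log N)$ independent samples drawn as in~\cite{ppv} (Theorem~\ref{th:iid}).
\end{itemize}
We also show that the logarithms in the first two results cannot be improved by any sampling scheme (Theorem~\ref{th:lower}).

\paragraph{Organization}
Section~\ref{sec:back} fixes the notation. Section~\ref{sec:sampling} presents the sampling scheme and the comparison theorem, and Section~\ref{sec:chd} derives the diffusion. Section~\ref{sec:ce} gives the fast variant and Section~\ref{sec:opt} the lower bounds. Section~\ref{sec:concl} lists open problems. The longer proofs are in the appendix.

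\section{Background}\label{sec:back}

\paragraph{Graph nomenclature}
Let $\G$ be an undirected graph on $\V=\{1,\dots,N\}$, $N\geq2$, with weights $W_{ij}\geq0$ and combinatorial Laplacian $L$. It need not be connected. A Euclidean embedding is a matrix $X\in\Rbb^{N\times d}$ with rows $x_i$. Its Dirichlet energy is
\[
\D(X)=\tr(X^*LX)=\sum_{i<j}W_{ij}\norm{x_i-x_j}^2 .
\]

\paragraph{Spectral theory}
The eigenvalues of $L$ are $0=\lambda_0\leq\dots\leq\lambda_{N-1}$. The matrix $U_k$ contains orthonormal eigenvectors for $\lambda_0,\dots,\lambda_{k-1}$, so that $\lambda_k$ is the first eigenvalue left out. A filter $g$ localized at node $i$ is the vector $\T_ig=g(L)\delta_i$.

\paragraph{The Tikhonov filter}
For $t>0$ we write
\[
R=(I+tL)^{-1}=\int_0^\infty e^{-s}e^{-stL}\,ds .
\]
This matrix is symmetric and stochastic, and $R_{ij}>0$ exactly when $i$ and $j$ lie in the same component. Its $i$-th row is the law of the walk with jump rates $W$, started at $i$ and stopped at an independent exponential time of mean $t$. Since $I-R\preceq tL$,
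\begin{equation}\label{eq:walk}
\sum_{i,j}R_{ij}\norm{x_i-x_j}^2=2\tr\big(X^*(I-R)X\big)\leq2t\,\D(X).
\end{equation}

\paragraph{Additional notation}
Vector norms are Euclidean and $\norm{\cdot}_F$ is the Frobenius norm. The indicator of a set $B$ is $\one_B$, and the principal submatrix of $Q$ indexed by $B$ is $Q_B$. Products and functions of vectors are taken entrywise. Logarithms are natural. The letters $C$ and $c_0$ denote positive absolute constants that may change from line to line.

\section{Determinantal sampling on graphs}\label{sec:sampling}

\subsection{Sampling scheme}

Throughout, $Q$ is a symmetric matrix and $\tau>0$ a number such that
\begin{equation}\label{eq:Q}
0\preceq Q\preceq I\qquad\text{and}\qquad I-Q\preceq\tau L .
\end{equation}
The sketch $S\subseteq\V$ is the determinantal sample with kernel $Q$, defined by $\Prob{B\subseteq S}=\det Q_B$ for all $B$. We call its elements landmarks. We use the following standard facts~\cite{lyons,hkpv}. The sample can be drawn in polynomial time. Its expected size is $r=\tr Q$, and its size is exactly $r$ when $Q$ is a projection. The probability that it avoids a set $B$ is
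\[
\Psi(B):=\Prob{S\cap B=\emptyset}=\det(I-Q)_B .
\]
By~\eqref{eq:Q} we have $Q\one=\one$. Hence $r\geq1$, $Q_{ii}\geq1/N$, and $S$ is almost surely nonempty.

The main example is the sampler of~\cite{tab}. For any $k$ with $\lambda_k>0$, it is given by
\begin{equation}\label{eq:ideal}
Q=U_kU_k^*,\qquad \tau=1/\lambda_k,\qquad |S|=k .
\end{equation}
We may also take $Q=g(L)^2$ for any filter with values in $[0,1]$ and $1-g(x)^2\leq\tau x$, such as $g(x)=e^{-\tau x/2}$. Node $i$ is then sampled with probability $\norm{\T_ig}^2$, and $r=\sum_\ell g(\lambda_\ell)^2$. These are the sampling weights and the concentration ratio of~\cite{ppv}. The only change is that the draws repel each other.

\subsection{Comparison theorem}

Our central inequality says that the sketch is hardly more likely to be confined to a set than a random walk is to end there, wherever the walk starts.

\begin{theorem}\label{th:hit}
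Let $0<\epsilon\leq1$ and $t\geq C\tau\epsilon^{-3}\log(N/\epsilon)$. For every node $i$ and every set $F\subseteq\V$,
\[
\Prob{S\subseteq F}\leq(1+\epsilon)\sum_{j\in F}R_{ij}.
\]
\end{theorem}

Note that there is no additive error, although the right-hand side may be arbitrarily small. This matters for embeddings, because weakly connected clusters can be placed very far apart at little cost in energy. No fixed number of independent samples has this property, since they miss a cluster with a probability that does not vanish with the weight of its boundary.

The proof follows the level sets of $R\one_F$ upward from its minimum. Given that one level set contains no landmark, a Schur complement bounds the probability that the next one contains none. These bounds combine into a differential inequality.

\section{Convex hull diffusion}\label{sec:chd}

\subsection{A guarantee at every node}

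In a \emph{ranking rule}, each node $i$ draws a random ordering of $\V$, independently of $S$, and selects the first landmark $\pi(i)$ in this ordering. The associated diffusion operator is
\[
A_{ij}=\Prob{\pi(i)=j\mid S}.
\]
It is stochastic and its nonzero columns are indexed by $S$. Thus $AX$ depends only on the embedded landmarks, and its rows lie in their convex hull.

\begin{theorem}\label{th:dom}
For $\epsilon$ and $t$ as in Theorem~\ref{th:hit}, there is a ranking rule such that
\[
\Prob{\pi(i)=j}=\Esp A_{ij}\leq(1+\epsilon)R_{ij}\qquad\text{for all }i,j\in\V .
\]
It can be computed from $Q$ and $R$ with a number of arithmetic operations polynomial in $N$.
\end{theorem}

\begin{proof}
Fix $i$ and put $w_j=(1+\epsilon)R_{ij}$. For an ordering $\sigma$, let $y^\sigma$ be the law of its first landmark. Suppose that no convex combination $y$ of these vectors satisfies $y\leq w$. By separation, there is $f\geq0$ with $f^*y^\sigma>f^*w$ for all $\sigma$. If $\sigma$ sorts $f$ increasingly, Theorem~\ref{th:hit} gives
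\[
f^*y^\sigma=\Esp\min_{j\in S}f_j=\int_0^\infty\Prob{S\subseteq\{f>\theta\}}d\theta\leq f^*w,
\]
which is a contradiction.

For the computation, observe that $1-\Psi$ is a submodular function, that its values are given by determinants, and that the $y^\sigma$ are the greedy vertices of its base polytope. Applied to $1-\Psi-w$, Schrijver's strongly polynomial algorithm~\cite{schrijver} returns a convex combination $y$ of these vertices that maximizes $\sum_j\min(y_j-w_j,0)$. This sum is at most $1-\sum_jw_j$, with equality exactly when $y\leq w$.
\end{proof}

The rule does not depend on the embedding, on the space in which it takes values, or on the way the error is measured.

\begin{corollary}\label{cor:cost}
For this rule, every cost $e:\V\times\V\to\Rbb_+$ and every node $i$,
\[
\Esp\,e(i,\pi(i))\leq(1+\epsilon)\sum_jR_{ij}\,e(i,j).
\]
In particular, $\Esp\norm{X-AX}_F^2\leq2(1+\epsilon)t\,\D(X)$ for every Euclidean embedding.
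\end{corollary}

\begin{proof}
The first claim is immediate. The second follows from Jensen's inequality and~\eqref{eq:walk}.
\end{proof}

One may take for $e$ any power of the distance in a metric space. If the nodes carry class labels and each copies the label of its landmark, the expected number of mistakes is at most $(1+\epsilon)t$ times the sum of the cuts of the classes. Finally, since $A$ is stochastic, misplacing each landmark by at most $\xi$ moves each diffused point by at most $\xi$.

\subsection{Coalescence of random walks}

Theorem~\ref{th:dom} also gives a probabilistic meaning to the higher eigenvalues. The $N$ stopped walks, one from each node, can be coupled so that they end on $k$ nodes.

\begin{corollary}
Let $\lambda_k>0$, $0<\epsilon\leq1$ and $t\geq C\epsilon^{-3}\log(N/\epsilon)/\lambda_k$. There is a random map $\Phi:\V\to\V$ with $\Prob{\Phi(i)=j}=R_{ij}$ for all $i,j$, whose image has at most $k$ elements with probability at least $1-\epsilon$.
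\end{corollary}

\begin{proof}
Use~\eqref{eq:ideal}. By Theorem~\ref{th:dom}, $(1+\epsilon)R=\Esp A+\epsilon R'$ for a stochastic matrix $R'$. With probability $1/(1+\epsilon)$, set $\Phi=\pi$. Otherwise draw each $\Phi(i)$ from row $i$ of $R'$.
\end{proof}

For $k=1$ this is the familiar fact that a walk forgets its starting point in time $O(\log N/\lambda_1)$~\cite{lp}. For comparison, Wilson's forest realizes the same marginals with $\tr R$ roots on average. On $k$ bounded-degree expanders joined by a few edges, and for $t$ of order $\log N$, this is $\Omega(N/\log N)$ roots instead of $k$.

\subsection{Euclidean embeddings}

When the error is Euclidean and summed over the nodes, the size of the graph disappears from the bound.

\begin{theorem}\label{th:euclid}
For every $X\in\Rbb^{N\times d}$,
\begin{equation}\label{eq:nearest}
\Esp\sum_i\min_{j\in S}\norm{x_i-x_j}^2\leq C\min\{d,\log(2r)\}\,\tau\,\D(X).
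\end{equation}
Moreover, there is a single ranking rule such that, for all $d$ and all $X$,
\begin{equation}\label{eq:oblivious}
\Esp\norm{X-AX}_F^2\leq\Esp\sum_i\norm{x_i-x_{\pi(i)}}^2\leq C\log(2r)\,\tau\,\D(X).
\end{equation}
\end{theorem}

Let us read this for the sampler~\eqref{eq:ideal}. Projecting $X$ on the first $k$ eigenvectors requires all its rows, and has worst-case squared error $\D(X)/\lambda_k$. Reading $k$ rows and copying them loses only a factor $O(\log(2k))$ against this bound, where the guarantee of~\cite{dw} for bandlimited interpolation from the same rows loses $k+1$. Inequality~\eqref{eq:nearest} also bounds the $k$-means cost of every embedding. It extends the lemma of~\cite{kllot} to all dimensions, with centers that are sampled without looking at $X$.

\section{Compressive Embedding}\label{sec:ce}

The rules above use few landmarks, but they are not designed for speed. With a logarithmic oversampling, independent samples and explicit weights are enough. Algorithm~\ref{alg} is the method of~\cite{ppv} with a different choice of convex weights.

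\begin{algorithm}[h]
\caption{Compressive Embedding with Tikhonov weights}\label{alg}
\begin{algorithmic}[1]
\State Draw $\omega_1,\dots,\omega_M$ independently from $p_j=Q_{jj}/r$
\State Obtain positions $x_{\omega_1},\dots,x_{\omega_M}\in\Rbb^d$ for the sampled nodes
\State With $\alpha_{in}=R_{i\omega_n}/p_{\omega_n}$, place node $i$ at $\sum_n\alpha_{in}x_{\omega_n}\big/\sum_n\alpha_{in}$
\end{algorithmic}
\end{algorithm}

The last step consists of $d+1$ linear systems in $I+tL$, which can be solved to high accuracy in nearly linear time~\cite{st}. Let $\tilde A$ denote the stochastic matrix that it applies.

\begin{theorem}\label{th:iid}
Let $0<\delta<1$, $t\geq2\tau\log N$ and $M\geq64\,r\log(N/\delta)$. The event $\Omega$ that $\sum_n\alpha_{in}\geq M/4$ for every node $i$ has probability at least $1-\delta$, and
\[
\Esp\big[\tilde A_{ij}\one_\Omega\big]\leq4R_{ij}\qquad\text{for all }i,j\in\V .
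\]
\end{theorem}

The bounds of Corollary~\ref{cor:cost} therefore hold on $\Omega$, with $4$ in place of $1+\epsilon$. For~\eqref{eq:ideal} we need $M=O(k\log N)$ samples, which is the size found experimentally in~\cite{ppv} when $k$ is the number of classes.

\section{Optimality}\label{sec:opt}

The following bounds apply to every sampling scheme.

\begin{theorem}\label{th:lower}
Let $A$ be any random $N\times N$ stochastic matrix with at most $k$ nonzero columns.
\begin{enumerate}
\item On every graph with $N\geq2k$, if $\Esp A\leq2R$ entrywise, then $t\lambda_{2k-1}\geq1/8$.
\item For all large even $N$ there is a graph on which, for every $k\leq\sqrt N$, the inequality $\Esp A\leq2R$ forces $t\geq c_0\log N/\lambda_k$.
\item For every $k\geq2$ there are a graph and an embedding $X$ in dimension $O(\log k)$ for which $\norm{X-AX}_F^2\geq c_0\log(k)\,\D(X)/\lambda_k>0$, even if $A$ depends on $X$.
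\end{enumerate}
\end{theorem}

\begin{proof}
1. Take $X=U_{2k}$. As $AX$ has rank at most $k$, we have $\norm{X-AX}_F^2\geq k$. Jensen's inequality and~\eqref{eq:walk} give $k\leq4t\,\D(X)\leq8tk\lambda_{2k-1}$.

2. Take a $3$-regular expander with unit weights, so that $\lambda_k\geq\lambda_1\geq c_0$. At most $3k2^\ell$ nodes are within graph distance $\ell$ of a set of $k$ nodes. For large $N$, half of the nodes are thus at distance at least $\frac14\log_2N$ from that set. The stopped walk makes $3t$ jumps on average. Hence $\frac18\log_2N\leq6t$.

3. Take the hypercube $\{-1,1\}^n$ with unit weights and $n=\lceil8\log k\rceil$, embedded by its coordinates. Then $\D(X)=2nN$. Let $S$ index the nonzero columns of $A$. For a node $x$ and a point $y$ in the convex hull of $S$,
\[
\sqrt n\norm{x-y}\geq n-\max_{s\in S}\langle x,s\rangle .
\]
By the usual bound on subgaussian maxima, the average of this maximum over $x$ is at most $\sqrt{2n\log k}\leq n/2$. Hence $\norm{X-AX}_F^2\geq Nn/4=\D(X)/8$. The eigenvalue $2j$ has multiplicity $\binom nj$, and $\sum_{j\leq\gamma n}\binom nj\leq e^{n/10}\leq k$ for a small absolute constant $\gamma>0$. Therefore $\lambda_k\geq2\gamma n\geq16\gamma\log k$.
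\end{proof}

By the first statement and Theorem~\ref{th:dom}, the shortest duration that $k$ landmarks can imitate within a factor $2$ lies between $1/(8\lambda_{2k-1})$ and $C\log N/\lambda_k$ on every graph.

\section{Conclusion}\label{sec:concl}

We have shown that the low end of the spectrum governs convex hull diffusion on every graph, and that determinantal landmarks attain the best possible logarithmic losses. The results concern sampling and diffusion. They do not assert that a given algorithm, run on the sketch alone, places the landmarks where it would place them in the full dataset. Two questions remain open. The first is whether Theorem~\ref{th:hit} holds with the heat kernel $e^{-tL}$ in place of $R$. The second is whether a rule as in Theorem~\ref{th:dom} can be applied in nearly linear time.

\appendix

\section{Proofs}

\paragraph{Important lemmas.}
We use the seminorm defined by $\norm{\phi}_\circ^2=\phi^*(I-Q)\phi$. By~\eqref{eq:Q},
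\begin{equation}\label{eq:semi}
\norm{\phi}_\circ^2\leq\min\big\{\norm{\phi}^2,\ \tau\,\phi^*L\phi\big\}.
\end{equation}

\begin{lemma}\label{lem:hole}
Let $B'\subseteq B\subseteq\V$ and let $\phi$ vanish outside $B$. Then
\[
\Psi(B)\sum_{j\in B\setminus B'}\phi_j^2\leq\Psi(B')\norm{\phi}_\circ^2
\qquad\text{and}\qquad
\Psi(B)\leq\exp\Big(-\sum_{j\in B}Q_{jj}\Big).
\]
\end{lemma}

\begin{proof}
The second bound is $\det(I-Q_B)\leq e^{-\tr Q_B}$. For the first, we may assume that $B'\neq B$ and $\Psi(B')>0$. Let $\Sigma$ be the Schur complement of $(I-Q)_{B'}$ in $(I-Q)_B$. Then $0\preceq\Sigma\preceq I$, so $\det\Sigma=\Psi(B)/\Psi(B')$ is at most the least eigenvalue of $\Sigma$. If $\bar\phi$ is the restriction of $\phi$ to $B\setminus B'$, then $\bar\phi^*\Sigma\bar\phi$ is the minimum of $\norm{\cdot}_\circ^2$ over its extensions supported in $B$. It is therefore at most $\norm{\phi}_\circ^2$.
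\end{proof}

\begin{lemma}\label{lem:root}
For every node $i$, the unit vector $\psi=\sqrt{R\delta_i}$ satisfies $\norm{\psi}_\circ^2\leq\tau\log N/(4t)$.
\end{lemma}

\begin{proof}
Put $u=R\delta_i$ and restrict to the component of $i$, on which $u>0$. We have $tLu=\delta_i-u$, and $(\sqrt a-\sqrt b)^2\leq\frac14(a-b)(\log a-\log b)$ for $a,b>0$. Hence
\[
4t\,\psi^*L\psi\leq t(\log u)^*Lu=\log u_i-\sum_ju_j\log u_j\leq\log N,
\]
and~\eqref{eq:semi} concludes the proof.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:hit}}
Level sets of the Tikhonov filter are a classical tool in local graph partitioning~\cite{acl}. Here we combine them with Lemma~\ref{lem:hole}.

\begin{proof}
Set
\[
\delta=\frac{\epsilon}{100},\qquad K=\frac{4N}{\delta},\qquad\Lambda=\log\frac{64NK^3}{\delta^2},\qquad\eta=\frac{\tau}{\delta t}.
\]
If the constant in the hypothesis on $t$ is large enough, then
\begin{equation}\label{eq:eta}
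\eta\,(4\log K+\Lambda+4)\leq\delta^2 .
\end{equation}
Let $B=\V\setminus F$, $v=R\one_F$ and $m=\min_jv_j$. Then $0\leq v\leq1$ and
\begin{equation}\label{eq:v}
tLv=\one_F-v .
\end{equation}
We must show that $\Psi(B)\leq(1+\epsilon)m$. This is clear if $m=1$. If $m=0$, then $B$ contains a connected component, and Lemma~\ref{lem:hole} applied to its indicator with $B'=\emptyset$ gives $\Psi(B)=0$. So let $0<m<1$, and let $i$ be a node with $v_i=m$. Since $(Lv)_i\leq0$, equation~\eqref{eq:v} shows that $i\in B$.

\medskip\noindent\emph{Step 1: the case $m\geq\delta/8$.}
Let $\psi=\sqrt{R\delta_i}$, so that $\norm{\psi\one_F}^2=m$. Write
\[
\psi\one_B=(1-m)\psi+\big(m\psi\one_B-(1-m)\psi\one_F\big).
\]
The second term has squared norm $m(1-m)$, and $\norm{\psi\one_B}^2=1-m$. Lemma~\ref{lem:hole} with $B'=\emptyset$ thus gives $\sqrt{\Psi(B)}\leq\norm{\psi}_\circ+\sqrt m$. By Lemma~\ref{lem:root} and~\eqref{eq:eta}, $\norm{\psi}_\circ^2\leq\delta^3/8\leq\delta^2m$. Hence $\Psi(B)\leq(1+\delta)^2m$, as required. From now on, $m<\delta/8$.

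\medskip\noindent\emph{Step 2: one test function for each level set.}
We call the numbers $v_j$, $j\in B$, the \emph{levels}. The smallest level is $m$. For $b>0$ define
\[
B_b=\{j\in B:v_j<b\},\qquad G(b)=\Psi(B_b),\qquad H(b)=\sum_{j\in B}v_j(b-v_j)_+^2 .
\]
The function $G$ is nonincreasing and $\Psi(B)\leq G\leq1$. The function $H$ is continuously differentiable and nondecreasing, and it is positive for $b>m$.

Fix $b\in(m,\delta]$ and now let $\psi=(b-v)_+$. This is a nonincreasing $1$-Lipschitz function of $v$. Comparing edge by edge and using~\eqref{eq:v}, we get
\[
t\,\psi^*L\psi\leq-t\,\psi^*Lv=\psi^*(v-\one_F)\leq\sum_{j\in B}v_j\psi_j=\tfrac12H'(b).
\]
Since $\psi^2$ is also a nonincreasing function of $v$, we have $(\psi^2)^*Lv\leq0$. By~\eqref{eq:v} this reads $\sum_{j\in F}(1-v_j)\psi_j^2\leq H(b)$, and so $\norm{\psi\one_F}^2\leq H(b)/(1-\delta)$. The triangle inequality and~\eqref{eq:semi} give
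\[
\norm{\psi\one_B}_\circ^2\leq(1+\delta^{-1})\,\tau\,\psi^*L\psi+(1+\delta)\norm{\psi\one_F}^2\leq H(b)h(b),
\]
where
\[
h(b)=\eta\,\frac{H'(b)}{H(b)}+1+3\delta .
\]
Applying Lemma~\ref{lem:hole} to $B_a\subseteq B_b$, we obtain
\begin{equation}\label{eq:levels}
G(b)\sum_{j\in B:\,v_j\geq a}\psi_j^2\leq G(a)H(b)h(b)\qquad(0<a\leq b).
\end{equation}

\medskip\noindent\emph{Step 3: integration in $a$.}
A \emph{window} is an interval $[c,c']\subseteq(0,\delta]$ with $c'\leq Kc$. Let $J\leq\delta$ be the supremum of $\int_EG$ over all unions $E$ of at most two windows. We claim that
\begin{equation}\label{eq:key}
(1-\delta)\,G(b)\leq J\,h(b)\qquad(m<b\leq\delta).
\end{equation}
Let $a_1$ be the largest level that is at most $b/2$, and put $E=[a_1/K,a_1]\cup[\delta b/2,b]$. If there is no such level, omit the first interval. Integrating~\eqref{eq:levels} over $a\in E$ gives
\[
G(b)\sum_{j\in B}\psi_j^2\,\big|E\cap(0,v_j]\big|\leq J\,H(b)h(b).
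\]
If $b/2<v_j<b$, the length $|E\cap(0,v_j]|$ is at least $v_j-\delta b/2\geq(1-\delta)v_j$. If $v_j\leq a_1$, it is at least $v_j-a_1/K$. The total loss on the latter nodes is at most
\[
\frac{Nb^2a_1}{K}=\frac{\delta a_1b^2}{4}\leq\delta\sum_{j\in B:\,v_j\leq a_1}v_j\psi_j^2,
\]
as one sees by keeping only a node of level $a_1$. The sum on the left is therefore at least $(1-\delta)H(b)$, which proves~\eqref{eq:key}.

\medskip\noindent\emph{Step 4: bounding $J$.}
We need two estimates on the growth of $H$.
\begin{itemize}
\item[(a)] If $b>m$ and all levels smaller than $b$ are at most $b/2$, then $H'(b)/H(b)\leq4/b$. Indeed, every nonzero term has $b-v_j\geq b/2$.
\item[(b)] If $s$ is a level and $(1+\delta)s\leq b\leq b'\leq4Ks$, then $\int_b^{b'}H'/H\leq\Lambda$. Indeed, $H(b)\geq\delta^2s^3$ and $H(b')\leq N(4Ks)^3$.
\end{itemize}
Consider a window $[c,c']$ with $c\geq(1+\delta)m$. Let $s$ be the smallest level that is at least $c/4$, with $s=\infty$ if there is none. We cut the window into three parts, some of which may be empty.

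On the part where $b\leq s$, estimate (a) applies, and the integral of $H'/H$ is at most $4\log K$. On the part where $b\geq(1+\delta)s$, this integral is at most $\Lambda$ by (b), because $c'\leq Kc\leq4Ks$. If the middle part is nonempty, then $s<\delta$ and $(1+\delta)s>c$. Hence $s>m$ and $s>c/2$, so (a) applies at $b=s$. By monotonicity and~\eqref{eq:key}, the integral of $G$ over the middle part is at most
\[
\delta s\,G(s)\leq\frac{J}{1-\delta}\,(4\eta+2\delta^2).
\]
We use~\eqref{eq:key} on the two outer parts, whose total length is at most $\delta$. With~\eqref{eq:eta}, we find
\[
\int_c^{c'}G\leq\frac{J}{1-\delta}\Big(\eta\,(4\log K+\Lambda+4)+2\delta+2\delta^2\Big)\leq3\delta J .
\]
In any union of two windows, the portion below $(1+\delta)m$ contributes at most $(1+\delta)m$, since $G\leq1$. Therefore $J\leq(1+\delta)m+6\delta J$.

\medskip\noindent\emph{Step 5: choice of $b$.}
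If no level lies in $[\delta/8,\delta/4)$, take $b=\delta/4$. Then $H'(b)/H(b)\leq16/\delta$ by (a). Otherwise (b) gives $\int_{\delta/2}^{\delta}H'/H\leq\Lambda$, and some $b\in[\delta/2,\delta]$ satisfies $H'(b)/H(b)\leq2\Lambda/\delta$. In both cases $h(b)\leq1+7\delta$ by~\eqref{eq:eta}. Finally,~\eqref{eq:key} and Step~4 yield
\[
\Psi(B)\leq G(b)\leq\frac{(1+7\delta)(1+\delta)}{(1-\delta)(1-6\delta)}\,m\leq(1+\epsilon)m .\qedhere
\]
\end{proof}

\paragraph{Proof of Theorem~\ref{th:euclid}}
Localization after a Gaussian projection is an idea of Lee, Oveis Gharan and Trevisan~\cite{lot}. The greedy choice of centers in Step~3 comes from the rounding of the $k$-median linear program~\cite{cgts}.

\begin{proof}
Give the point $x_j$ the mass $Q_{jj}$. For $\alpha\in(0,1)$, let $\rho_\alpha(z)$ be the smallest radius of a closed ball centered at $z$ with mass at least $\alpha$. This function is finite and $1$-Lipschitz, and the open ball of radius $\rho_\alpha(z)$ has mass less than $\alpha$. We first bound these radii, and then the distances to the sketch.

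\medskip\noindent\emph{Step 1: radii in dimension $d$.}
If $\phi$ is supported on nodes of total mass at most $1/2$, then $\phi^*Q\phi\leq\frac12\norm{\phi}^2$, and~\eqref{eq:semi} gives
\begin{equation}\label{eq:light}
\norm{\phi}^2\leq2\tau\,\phi^*L\phi .
\end{equation}
Fix a smooth function $\beta$ supported in $[1/8,1/4]$ with $\int\beta(u)^2\,du/u=1$. Let $\kappa_d$ be the area of the unit sphere of $\Rbb^d$. For $z\in\Rbb^d$ and $s>0$, define $\Theta_{z,s}\in L^2(\Rbb^d)$ by
\[
\Theta_{z,s}(w)=s\,\kappa_d^{-1/2}\norm{w-z}^{-d/2}\beta\big(\norm{w-z}/s\big),
\]
and set $\Theta_{z,0}=0$. Polar coordinates give $\norm{\Theta_{z,s}}_{L^2}=s$. For the derivatives in $s$ and in $z$ along a unit vector $e$, they give
\begin{align*}
\norm{\partial_s\Theta_{z,s}}_{L^2}^2&=\int\big(\beta(u)-u\beta'(u)\big)^2\,\frac{du}u\leq C,\\
\norm{\partial_e\Theta_{z,s}}_{L^2}^2&=\frac1d\int\Big(\beta'(u)-\frac{d}{2u}\beta(u)\Big)^2\,\frac{du}u\leq Cd .
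\end{align*}
With $\rho=\rho_{1/2}$, the map $z\mapsto\Theta_{z,\rho(z)}$ is therefore $C\sqrt d$-Lipschitz.

For $w\in\Rbb^d$ consider the signal $\phi^w_i=\Theta_{x_i,\rho(x_i)}(w)$. If $\phi^w_i\neq0$, then $0<\norm{w-x_i}\leq\rho(x_i)/4$, and so $\norm{w-x_i}<\frac34\rho(x_i)\leq\rho(w)$. Thus~\eqref{eq:light} applies to $\phi^w$. Integrating over $w$, we get
\begin{equation}\label{eq:dim}
\sum_i\rho_{1/2}(x_i)^2\leq Cd\,\tau\,\D(X).
\end{equation}

\medskip\noindent\emph{Step 2: reduction of the dimension.}
Put $\rho_i=\rho_{1/4}(x_i)\leq\rho_{1/2}(x_i)$. Let $\Gamma$ be a $d'\times d$ matrix of independent centered Gaussians of variance $1/d'$, with $d'=\lceil4\log(8r)\rceil$. For each $z$, the chi-square tail bound gives $\Prob{\norm{\Gamma z}<\norm z/2}\leq e^{-d'/4}\leq1/(8r)$.

The nodes $j$ with $\norm{x_j-x_i}<\rho_i$ have mass less than $1/4$. Among the others, those with $\norm{\Gamma(x_j-x_i)}<\rho_i/2$ have expected mass at most $1/8$. With probability at least $1/2$, the radius $\rho_{1/2}$ of the projected embedding at $\Gamma x_i$ is thus at least $\rho_i/2$. The projected embedding has expected energy $\D(X)$. Applying~\eqref{eq:dim} both to $X$ and to its projection, we obtain
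\begin{equation}\label{eq:radii}
\sum_i\rho_i^2\leq C\min\{d,\log(2r)\}\,\tau\,\D(X).
\end{equation}

\medskip\noindent\emph{Step 3: centers.}
Scan the nodes by increasing $\rho_i$, and declare $i$ a center if all earlier centers $c$ satisfy $\norm{x_i-x_c}>4\rho_i$. Assign each node to a nearest center, and let $\V_c$ be the cell of $c$. Every $x_i$ is within $4\rho_i$ of its center. Two centers $c,c'$ are more than $4\max(\rho_c,\rho_{c'})$ apart. Hence the \emph{core} $\{j:\norm{x_j-x_c}\leq\rho_c\}$, which has mass at least $1/4$, lies in $\V_c$.

Write $\Delta_i=\min_{j\in S}\norm{x_i-x_j}$ and $s_c^2=\frac2{|\V_c|}\sum_{i\in\V_c}\norm{x_i-x_c}^2$. At least half of the cell $\V_c$ is within $s_c$ of $x_c$, and
\begin{equation}\label{eq:cells}
\sum_i\Delta_i^2\leq32\sum_i\rho_i^2+2\sum_c|\V_c|\Delta_c^2,\qquad\sum_c|\V_c|s_c^2\leq32\sum_i\rho_i^2 .
\end{equation}

\medskip\noindent\emph{Step 4: distance from a center to the sketch.}
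For a center $c$ and $s>0$, let $n_c(s)$ be the number of other centers within $4s$ of $x_c$. Define
\[
\phi^{c,s}_i=\min\big\{1,\ (2-\norm{x_i-x_c}/s)_+\big\},\qquad B=\{j:\norm{x_j-x_c}\leq5s\},
\]
and $B'=B\setminus\V_c$. The cores of these $n_c(s)$ centers have radius less than $s$, so they are disjoint subsets of $B'$. For $s>s_c$, the two parts of Lemma~\ref{lem:hole} give
\[
\tfrac12|\V_c|\,\Prob{\Delta_c>5s}\leq e^{-n_c(s)/4}\,\tau\,(\phi^{c,s})^*L\phi^{c,s}.
\]
Since $\Esp\Delta_c^2=50\int_0^\infty\Prob{\Delta_c>5s}s\,ds$, it follows that
\begin{equation}\label{eq:tail}
|\V_c|\,\Esp\Delta_c^2\leq25|\V_c|s_c^2+100\,\tau\sum_{i<j}W_{ij}\int_0^\infty e^{-n_c(s)/4}\big(\phi^{c,s}_i-\phi^{c,s}_j\big)^2s\,ds .
\end{equation}
Fix an edge $\{i,j\}$, named so that $a=\norm{x_i-x_c}\leq b=\norm{x_j-x_c}$. Then
\[
\phi^{c,s}_i-\phi^{c,s}_j=\frac1s\int_a^b\one_{\{u/2<s<u\}}\,du .
\]
By the Cauchy--Schwarz inequality,
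\[
\int_0^\infty\big(\phi^{c,s}_i-\phi^{c,s}_j\big)^2s\,ds\leq(b-a)^2\log2\leq\norm{x_i-x_j}^2,
\]
and the integrand vanishes unless $s>a/2$. Sort the centers by their distance to $x_i$, and let $\rk_i(c)$ be the number of centers that precede $c$. All of them are within $2a$ of $x_c$, so $n_c(s)\geq\rk_i(c)$ when $s>a/2$. Either endpoint may be the closer one, and
\[
\sum_c\big(e^{-\rk_i(c)/4}+e^{-\rk_j(c)/4}\big)\leq\frac2{1-e^{-1/4}}\leq10 .
\]
The last terms of~\eqref{eq:tail} thus sum over $c$ to at most $1000\,\tau\,\D(X)$. Together with~\eqref{eq:radii} and~\eqref{eq:cells}, this proves~\eqref{eq:nearest}.

\medskip\noindent\emph{Step 5: one rule for all embeddings.}
The matrices $\bar A=\Esp A$ of ranking rules form a polytope. For such a matrix, and for $Y\succeq0$ with $\tr Y=1$, consider
\[
\sum_{i,j}\bar A_{ij}(Y_{ii}+Y_{jj}-2Y_{ij})-C\log(2r)\,\tau\,\tr(LY).
\]
This expression is affine in each variable. Given $Y=XX^*$, the rule in which node $i$ ranks the nodes by their distance to $x_i$ makes it nonpositive, by~\eqref{eq:nearest}. By the minimax theorem, one rule makes it nonpositive for all $Y$. By homogeneity this is the second inequality of~\eqref{eq:oblivious}, and the first is Jensen's inequality.
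\end{proof}

\paragraph{Proof of Theorem~\ref{th:iid}}
\begin{proof}
Fix $i$ and put $\psi=\sqrt{R\delta_i}$ and $\zeta=(I-Q)\psi$. By Lemma~\ref{lem:root}, $\norm\zeta^2\leq\norm\psi_\circ^2\leq1/8$. We also have $|(Q\psi)_j|\leq\norm{Q\delta_j}\leq\sqrt{Q_{jj}}$. On the set $Z=\{j:R_{ij}>4Q_{jj}\}$ this gives $\zeta_j\geq\psi_j/2$, whence $\sum_{j\in Z}R_{ij}\leq4\norm\zeta^2\leq1/2$.

The independent variables $\alpha_{in}\one_{\{\omega_n\notin Z\}}$ therefore lie in $[0,4r]$ and have mean at least $1/2$. By the multiplicative Chernoff bound, their sum is less than $M/4$ with probability at most $e^{-M/(64r)}\leq\delta/N$. A union bound over $i$ gives $\Prob{\Omega}\geq1-\delta$. On $\Omega$,
\[
\tilde A_{ij}\leq\frac4M\sum_{n=1}^M\frac{R_{ij}}{p_j}\one_{\{\omega_n=j\}},
\]
and the right-hand side has expectation $4R_{ij}$.
\end{proof}

\end{document}
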